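# A Sharp Task Threshold for Efficient Online-Within-Online Meta Learning of Unknown Classes of Bounded Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Online-Within-Online (OWO) meta learning has mostly been analyzed for inductive biases of a prescribed form, such as an initialization or a prior. We let the bias be an arbitrary unknown set $U$ of actions. There are $T$ tasks of $m$ rounds each. The losses may be non-convex and adversarial. We assume that they are combinations of $d$ known bounded base losses, and that an offline optimization oracle is available.

For binary base losses and each fixed $L$, we give a polynomial-time algorithm with task-averaged regret $O(m^{L/(L+1)})$ against every $U$ of Littlestone dimension at most $L$, once $T\ge Lm^3d^L$. Conversely, if $d\ge 8m^2$ and $T\le\frac12(d/4m)^L$, every algorithm has regret at least $m/4$ against some such $U$. For fixed $L$ and fixed large $m$, the number of tasks needed is therefore $\Theta(d^L)$, with or without a limit on computation. A larger polynomial number of tasks gives regret $O(m^{1/2+\epsilon})$ for fixed $L$ and $\epsilon$. A quasi-polynomial number gives $O(\sqrt{Lm})$, which is optimal even for a learner that knows $U$. We extend the method to real-valued losses of bounded sequential fat-shattering dimension, and to statistical meta learning of classes of fixed VC dimension.

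## 1 Introduction

The purpose of meta learning is to replace a hand-designed inductive bias by one inferred from earlier tasks. In the formulation of Baxter (2000), the bias is a hypothesis class. The OWO setting asks for it to be inferred while both the tasks and their data arrive sequentially.

For non-convex losses, Balcan et al. (2021) and Guan & Xiong (2024) learn the prior and step size of Exponentially Weighted Aggregation (EWA). The latter work obtains task-averaged regret $O((\log T/T+V)\sqrt m)$ under boundedness conditions on certain divergences. Here $V^2$ is the average divergence of the task comparators from their best common prior. This approach has three limitations.

1. A prior captures only one kind of shared structure. If the task optima are the $d$ singleton indicators, used equally often, then $V^2=\log d$. A learner who knows that class has regret $O(\sqrt m)$.
2. The meta-update needs the comparator of each past task. When a task has many near-optimal actions, the learner cannot tell which one reflects the shared structure.
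3. Guan & Xiong (2024, Remark H.1) report that they cannot run the algorithm with their best bound.

We therefore ask: *can one efficient meta-learner, given no family of candidate biases, approach the performance of a learner who knows the right hypothesis class, and how many tasks does it need?*

We answer this for classes of bounded dimension over a finite set of $d$ base losses. The question is not settled by counting. The candidate classes can be enumerated, but this takes time exponential in $d^{L+1}$.

Our algorithm never searches for the class. We show that every class of dimension $L$ has a good within-task strategy that is a *linear* function of a bounded positive semidefinite matrix. The coefficients of this function depend on the task's history, but not on the class. Learning the bias then becomes online linear optimization over matrices.

We make four contributions.

1. For binary losses, we determine the number of tasks needed. It is $\Theta(d^L)$ for fixed $L$ and fixed large $m$, and an algorithm that is polynomial-time for fixed $L$ attains it (Theorems 2 and 4).
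2. With more tasks, the same method approaches and then matches the order of regret of a learner who knows the class (Theorems 2 and 3).
3. We treat bounded real-valued losses through the sequential fat-shattering dimension (Theorem 5).
4. We give a polynomial-time transfer risk bound for all classes of any fixed VC dimension (Theorem 6).

No result uses a complexity-theoretic assumption.

## 2 Related Work

**Regret Bounds for OWO Meta Learning.** Alquier et al. (2017) aggregate a given family of representations. Denevi et al. (2019) and Khodak et al. (2019) tune the parameters of convex within-task algorithms. Balcan et al. (2021), Meunier & Alquier (2021) and Guan & Xiong (2024) learn the prior of EWA. In each case the form of the bias is fixed beforehand. These works allow infinitely many base losses, whereas we need finitely many.

**Efficient Relaxations.** Online matrix prediction handles unknown classes of small max-norm (Hazan et al., 2012; Christiano, 2014; Herbster et al., 2020). We use the log-determinant regularizer of Christiano (2014). Max-norm bounds do not cover bounded Littlestone dimension. For example, the lines of a projective plane on $d$ points have dimension 2 and max-norm of order $d^{1/4}$. Hazan & Ma (2016) use higher moments for improper batch dictionary learning, and reduce the dependence on the number of atoms to a small power. Lemma 2 below uses higher moments for a similar purpose.

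**Learning a Known Class.** Littlestone (1988) introduced the dimension and the Standard Optimal Algorithm (SOA). Ben-David et al. (2009) turned SOA into a pool of experts and proved the regret lower bound $\Omega(\sqrt{Lm})$. Alon et al. (2021) matched it by chaining randomized covers, and Block et al. (2021) developed this method for real-valued classes. We borrow these experts and this chaining. We also use the real-valued SOA of Rakhlin et al. (2015), polynomial potentials (Cesa-Bianchi & Lugosi, 2006), and the constraint reduction of Cutkosky & Orabona (2018). Our contribution is to make the resulting strategy linear in a small description of the class, so that the class need not be known.

## 3 Preliminary

**Actions and Losses.** There are $d\ge2$ base losses $\phi_1,\dots,\phi_d:\Theta\to[-1,1]$. We identify an action $\theta$ with the function $x\mapsto\phi_x(\theta)$ on $[d]$. Thus $\Theta\subset[-1,1]^d$, and we assume that this set is compact. A loss is $\ell(\theta)=\langle\ell,\theta\rangle$ with $\|\ell\|_1\le1$. An offline oracle minimizes any given linear combination of the base losses over $\Theta$, and each call counts as one step.

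This model includes every bounded loss $\ell(\theta,z)$ on a sample space of size $d$, with no convexity or continuity in the original parameter. It also includes classification on $d$ inputs, where $\Theta=\{\pm1\}^d$ and an example $(x,y)$ has loss $-y\theta(x)$.

**Dimensions.** Consider a complete binary tree whose nodes each carry an input $x$ and a level $a$. The tree is $\alpha$-shattered by $U$ if every root-to-leaf path has some $u\in U$ with $u(x)\ge a+\alpha/2$ at its right turns and $u(x)\le a-\alpha/2$ at its left turns. The largest depth of such a tree is $\mathrm{fat}_\alpha(U)$, and $\mathrm{fat}_\alpha(\emptyset)=-1$. For $U\subset\{\pm1\}^d$, the Littlestone dimension is $\mathrm{Ldim}(U)=\mathrm{fat}_2(U)$. It equals the optimal mistake bound for $U$ (Littlestone, 1988). Throughout, $1\le L\le m$ and $s\ge1$ are integers.

**OWO Meta Learning.** In round $i\in[m]$ of task $t\in[T]$, the learner chooses a distribution $\rho_{ti}$ on $\Theta$ and then observes $\ell_{ti}$. Its task-averaged regret against $U\subset\Theta$ is
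$$\bar R_{T,m}(U)=\frac1T\sum_{t=1}^T\Big[\sum_{i=1}^m\mathbb E_{\theta\sim\rho_{ti}}\ell_{ti}(\theta)-\inf_{u\in U}\sum_{i=1}^m\ell_{ti}(u)\Big].$$
If $U$ contains an optimum of each task, this is the usual task-averaged regret. The learner is told neither $U$ nor any comparator. Our algorithm computes $\rho_{ti}$ deterministically, so its bounds hold for adaptive losses and for $U$ chosen in hindsight.

## 4 Regret Bounds for Meta Learning an Unknown Class

We first give a general reduction. It rests on an auxiliary betting game with $m$ rounds. In round $i$ the player sees $x_i\in[d]$, bets any real number $w_i$, sees $y_i\in\{\pm1\}$, and earns $y_iw_i$. Write $\xi_i=(x_i,y_i)$. A *table* is an element of
$$\mathcal M=\{M\in\mathbb R^{D\times D}:M\succeq0,\ M_{aa}\le1\text{ for all }a\}.$$

**Definition 1 (Template).** A template of size $D$, weight $B$ and degree $r$ is a collection of matrices $A_i(\xi_{<i},x)\in\mathbb R^{D\times D}$ of entrywise $\ell_1$ norm at most $B$. Each is given as a sum of $\mathrm{poly}(D,m^r)$ explicit terms, and each term depends only on $x$ and at most $r$ past examples. A table $M$ *covers $U$ with regret $R$* if, for all $\xi_1,\dots,\xi_m$ and all $u\in U$,
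$$\sum_{i=1}^m y_iu(x_i)\le R+\sum_{i=1}^m y_i\langle M,A_i(\xi_{<i},x_i)\rangle. \tag{1}$$

The template is known to the learner, and only the table depends on $U$.

For $\|g\|_1\le1$, define a law $\nu_g$ on examples. It puts mass $|g(x)|$ on $(x,\operatorname{sign}g(x))$ and splits the remaining mass equally between $(1,1)$ and $(1,-1)$. Then $\mathbb E_{\nu_g}[yu(x)]=\langle g,u\rangle$.

**Algorithm 1: OWO meta learning with a template.** Set $G=0$ and $\eta=\sqrt{D/(mT)}/(2B)$. For each task $t\in[T]$ and round $i\in[m]$:

1. Set $M_{ti}=\arg\max_{M\in\mathcal M}\ \eta\langle M,G\rangle+\log\det(I+M)$.
2. Compute $\bar A_{ti}(x)=\mathbb EA_i(\xi_{<i},x)$, where the $\xi_j\sim\nu_{g_{tj}}$ are independent. Set $w(x)=\langle M_{ti},\bar A_{ti}(x)\rangle$.
3. Find a distribution $\rho_{ti}$ on $\Theta$ with mean $\bar u$, and a vector $z$ with $\|z\|_1\le1$, such that
$$\|w-\bar u\|_\infty\le\min_{u\in\Theta}\langle z,w-u\rangle+\tfrac1{2m}. \tag{2}$$
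4. Play $\rho_{ti}$, observe $\ell_{ti}$, and set $g_{ti}=-(\ell_{ti}+z)/2$.
5. Add $G_{ti}=\sum_xg_{ti}(x)\bar A_{ti}(x)$ to $G$.

**Theorem 1.** *Algorithm 1 runs in time $\mathrm{poly}(T,D,B,(dm)^r)$. For every $U\subset\Theta$ that some table covers with regret $R$,*
$$\bar R_{T,m}(U)\le2R+1+7B\sqrt{Dm/T}.$$
*The template and the class may change from task to task, provided that $D,B,r,R$ and the covering table stay the same.*

**Table 1.** Guarantees for binary losses. "Polynomial" is for fixed $L$ and $\epsilon$. The first row does not need finitely many base losses.

| Work | Comparators | Regret | Tasks | Time |
|---|---|---|---|---|
| Guan & Xiong (2024) | near one prior | $O(V\sqrt m)$ | depends on divergence bounds | no efficient version given |
| Hazan et al. (2012) | max-norm at most $a$ | $\tilde O(a\sqrt m)$ | $d$ | polynomial |
| Enumeration (Remark 1) | $\mathrm{Ldim}\le L$ | $O(\sqrt{Lm})$ | $(d+1)^{L+1}$ | exponential |
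| Theorem 2, $s=1$ | $\mathrm{Ldim}\le L$ | $O(m^{L/(L+1)})$ | $Lm^3d^L$ | polynomial |
| Theorem 2, $s=\lceil L/4\epsilon\rceil$ | $\mathrm{Ldim}\le L$ | $O(\sqrt s\,m^{1/2+\epsilon})$ | $(dm)^{O(L+s)}$ | polynomial |
| Theorem 3 | $\mathrm{Ldim}\le L$ | $O(\sqrt{Lm})$ | $(dm)^{O(L\log^2(em))}$ | $\mathrm{poly}(T)$ |
| Theorem 4 (lower bound) | $\mathrm{Ldim}\le L$ | at least $m/4$ | at most $\frac12(d/4m)^L$ | any |

### 4.1 Regret Bounds for Binary Losses

After at most $L$ corrections, SOA has identified the target. Storing its prediction for every list of $L$ corrections and every input would take $d^{L+1}$ entries. We save a factor $d$ by stopping one correction early. The remaining candidates then differ from the current prediction on disjoint sets, and one Gram matrix represents all of them.

**Proposition 1.** *Let $\gamma\in[L/m,1]$ and $\Gamma=\sqrt{sm}\,(e^L\gamma^{1-L})^{1/(2s)}$. There is a template of size $6L^sd^{L+s-1}$, weight $\frac32\Gamma m^s$ and degree $L+2s$ with the following property. Every $U\subset\{\pm1\}^d$ with $\mathrm{Ldim}(U)\le L$ is covered by some table with regret $3\Gamma+2\gamma m$.*

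Choosing $\gamma$ and applying Theorem 1 gives our main bound.

**Theorem 2.** *Let $\Theta\subset\{\pm1\}^d$ and $T\ge L^sm^{2s+1}d^{L+s-1}$. There is an algorithm running in time $\mathrm{poly}(T,(dm)^{L+s})$ such that, simultaneously for all $U\subset\Theta$ with $\mathrm{Ldim}(U)\le L$,*
$$\bar R_{T,m}(U)\le101\,m\Big(\frac sm\Big)^{s/(2s+L-1)}.$$
*The right side equals $101\,m^{L/(L+1)}$ for $s=1$, and is at most $101\sqrt{sm}\,m^{L/(4s)}$ for every $s$.*

A template that adapts to the variance of each expert attains the optimal order.

**Theorem 3.** *There is a universal constant $C$ such that the following holds. Let $\Theta\subset\{\pm1\}^d$ and $T\ge(dm)^{CL\log^2(em/L)}$. There is an algorithm running in time $\mathrm{poly}(T)$ such that $\bar R_{T,m}(U)\le C\sqrt{Lm}$ simultaneously for all $U\subset\Theta$ with $\mathrm{Ldim}(U)\le L$.*

**Remark 1 (Comparisons).**

**(1)** Theorem 3 is optimal for each class separately. If $\mathrm{Ldim}(U)=L$, the adversary of Ben-David et al. (2009), repeated in every task, forces regret $\Omega(\sqrt{Lm})$ even when $U$ is known.

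**(2)** By Sauer's lemma there are at most $2^{d(d+1)^L}$ classes of dimension at most $L$. Running EWA over their optimal learners gives the enumeration row of Table 1. Theorem 2 replaces this exponential computation by a polynomial one, at a cost in the exponent of $m$.

**(3)** If $K$ optima occur equally often, then $V^2=\log K$ and $L\le\log_2K$. The gap can be large. Zero sets of functions in an unknown $L$-dimensional linear space, over any field, have Littlestone dimension at most $L$, although their number can grow with $d$. For very unequal frequencies $V^2$ can be smaller than $L$, so neither measure always dominates.

### 4.2 A Matching Lower Bound on the Number of Tasks

**Theorem 4.** *Let $\Theta=\{\pm1\}^d$, $d\ge8m^2$ and $T\le\frac12(d/4m)^L$. For every algorithm there are a class $U$ with $\mathrm{Ldim}(U)\le L$ and a distribution over classification tasks such that $\mathbb E\bar R_{T,m}(U)\ge m/4$. The tasks are i.i.d., and each consists of i.i.d. examples labeled without noise by a member of $U$. Likewise, every batch meta-learner with $T$ training tasks and $m$ examples per task has excess transfer risk at least $1/4$ on some such instance.*

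Theorems 2 and 4 locate the threshold without logarithmic factors.

**Corollary 1.** *Fix $L$, $\epsilon\in(0,1/4)$ and $m\ge(101/\epsilon)^{L+1}$, and let $\Theta=\{\pm1\}^d$. As $d\to\infty$, the number of tasks needed to guarantee $\bar R_{T,m}(U)\le\epsilon m$ for all $U$ with $\mathrm{Ldim}(U)\le L$ is $\Theta(d^L)$. This holds both for unrestricted algorithms and for polynomial-time algorithms.*

### 4.3 Regret Bounds for Bounded Real-Valued Losses

**Theorem 5.** *Let $\Theta\subset[-1,1]^d$, $\alpha\in(0,1]$ and $T\ge(3/\alpha)^L(L+1)^sm^{2s+1}d^{L+s}$. There is an algorithm running in time $\mathrm{poly}(T,(dm/\alpha)^{L+s})$ such that, simultaneously for all $U\subset\Theta$ with $\mathrm{fat}_\alpha(U)\le L$,*
$$\bar R_{T,m}(U)\le6\alpha m+14\sqrt{sm}\,(3/\alpha)^{L/s}.$$

Taking $s=\lceil L\log(3/\alpha)\rceil$ gives regret $O(\alpha m+\sqrt{Lm\log(3/\alpha)})$.

## 5 Generalization Bounds for Meta Learning via Regret Analysis

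In statistical meta learning, each task is a distribution $\mu$ on $[d]\times\{\pm1\}$, drawn independently from an environment $\tau$. Write $\mathrm{er}_\mu(\rho)=\mathbb E_{\theta\sim\rho}\mathbb E_{(x,y)\sim\mu}[-y\theta(x)]$. Here we can cover VC classes, whose Littlestone dimension may grow with $d$.

Say that $U\subset\{\pm1\}^d$ has *compression size $\kappa$* if there are functions $h_{c,b}\in\{\pm1\}^d$, indexed by $c\in[d]^\kappa$ and $b\in\{0,1\}^\kappa$, with the following property. For each $u\in U$ and each nonempty list of inputs, some $h_{c,b}$ with all entries of $c$ in the list agrees with $u$ on the list. Every class of VC dimension $k$ has compression size $2^{O(k)}$ (Moran & Yehudayoff, 2016).

**Theorem 6.** *Let $m\ge2\kappa$ and $T\ge m^{2s+1}(2d)^{\kappa+s}$. There is an algorithm that receives $2m$ i.i.d. examples from each of $T$ training tasks and from a new task $\mu$, runs in time $\mathrm{poly}(T,(dm)^{\kappa+s})$, and outputs a distribution $\hat\rho$ on $\{\pm1\}^d$. For every environment $\tau$ and every $U$ of compression size $\kappa$,*
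$$\mathbb E\,\mathrm{er}_\mu(\hat\rho)\le\mathbb E_{\mu\sim\tau}\min_{u\in U}\mathrm{er}_\mu(u)+11\sqrt{s/m}\,(2m)^{\kappa/(2s)}.$$

**Remark 2.** For fixed $k$ and $\epsilon$, polynomially many tasks and polynomial time give excess transfer risk $O(m^{-1/2+\epsilon})$ against every class of VC dimension $k$. The algorithm does not know the class or its compression scheme. VC dimension is at most Littlestone dimension, so Theorem 4 shows that the exponent of $d$ in the number of tasks must be at least $k$.

## 6 Conclusion

Over $d$ base losses, an arbitrary class of fixed Littlestone dimension $L$ can be meta-learned in polynomial time. For fixed large $m$, the required number of tasks is $\Theta(d^L)$, and unlimited computation does not reduce this order. We do not claim that the regret $m^{L/(L+1)}$ at the threshold is the best an efficient algorithm can do. It remains open whether $O(\sqrt{Lm})$ is attainable in polynomial time with $(dm)^{O(L)}$ tasks.

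# Appendix

## A Proof of the General Framework

**Proof of Theorem 1.** *Removing the constraint.* For $u\in\Theta$, inequality (2) and $\|\ell_{ti}\|_1\le1$ give
$$\langle\ell_{ti},\bar u-u\rangle\le\langle\ell_{ti},w-u\rangle+\|w-\bar u\|_\infty\le2\langle g_{ti},u-w\rangle+\tfrac1{2m}.$$
We have $\|g_{ti}\|_1\le1$ and $\langle g_{ti},w\rangle=\langle M_{ti},G_{ti}\rangle$. It suffices to compute $w$ to accuracy $1/(4m)$ in the sup norm, which adds another $1/(2m)$ per round. Hence the regret on task $t$ against $u$ is at most
$$1+2\sum_i\big(\langle g_{ti},u\rangle-\langle M_{ti},G_{ti}\rangle\big). \tag{3}$$

*Using the covering table.* Let $M^*$ cover $U$. Fix the realized vectors $g_{t1},\dots,g_{tm}$, and average (1) over independent $\xi_i\sim\nu_{g_{ti}}$. This gives
$$\sum_i\langle g_{ti},u\rangle\le R+\sum_i\langle M^*,G_{ti}\rangle\qquad(u\in U). \tag{4}$$

*Learning the table.* Let $X=I+M$ with $M\in\mathcal M$. For a symmetric matrix $H$, Cauchy–Schwarz gives
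$$|H_{ab}|\le\sqrt{X_{aa}X_{bb}}\,\|X^{-1/2}HX^{-1/2}\|_F\le2\|X^{-1/2}HX^{-1/2}\|_F.$$
The squared Frobenius norm here is the second derivative of $-\log\det$ at $X$ in direction $H$. So $-\log\det(I+M)$ is $1/4$-strongly convex in the entrywise maximum norm. By Hadamard's inequality its range has length at most $D\log2$. Each $G_{ti}$ has entrywise $\ell_1$ norm at most $B$.

Follow-The-Regularized-Leader has regret at most $\Delta+nB^2/\sigma$ over $n$ rounds, if the gains are linear with dual norm at most $B$ and the regularizer is $\sigma$-strongly convex with range $\Delta$ (Shalev-Shwartz, 2012, Theorem 2.11). Therefore
$$\sum_{t,i}\langle M^*-M_{ti},G_{ti}\rangle\le\frac{D\log2}\eta+4\eta B^2mT\le3.5B\sqrt{DmT}.$$
Combining this with (3) and (4) proves the regret bound. The argument is unchanged if the template and class depend on $t$.

*Running time.* Step 1 maximizes a strongly concave function over a spectrahedron, which takes polynomial time at the required accuracy. In Step 2, each term is averaged over at most $(2d)^r$ values. Step 3 asks for an approximate equilibrium of the game with payoff $\langle z,w-u\rangle$, where $\|w\|_\infty\le B$. Multiplicative weights on the $2d$ signed coordinates, played against the oracle's best responses, finds one in $O(m^2(1+B)^2\log(2d))$ iterations (Freund & Schapire, 1999). The distribution $\rho_{ti}$ is uniform on the oracle's answers. ∎

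## B Polynomial Potentials and Experts

Let $Z$ be a standard Gaussian variable, and define
$$\psi(S,v)=\mathbb E(S+\sqrt vZ)^{2s},\qquad\beta(S,v,h)=\tfrac12\big[\psi(S+h,v)-\psi(S-h,v)\big].$$
The function $\psi$ is a homogeneous polynomial of degree $s$ in $(S^2,v)$, with nonnegative coefficients. Also $\psi(S,0)=S^{2s}$, and $\mathbb EZ^{2s}=(2s-1)!!\le s^s$.

**Lemma 1.** *(i) If $y\in\{\pm1\}$, $v'\ge0$ and $v\ge v'+h^2$, then*
$$\psi(S+yh,v')\le\psi(S,v)+y\beta(S,v',h).$$

*(ii) If $0\le W\le m$ and $F=\psi(S,m-W)/\psi(0,m)$, then*
$$|S|\le\sqrt{3sm}\,\big[(2F)^{1/(2s)}-1+W/m\big].$$

**Proof.** (i) Let $\varepsilon$ be an independent uniform sign. Then
$$\psi(S+yh,v')-y\beta(S,v',h)=\mathbb E(S+\varepsilon h+\sqrt{v'}Z)^{2s}.$$
Only even powers survive in the multinomial expansion. Replacing $\varepsilon$ by an independent standard Gaussian can only increase each term. This gives the upper bound $\psi(S,v'+h^2)\le\psi(S,v)$.

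(ii) Put $v=m-W$. Let $\tilde{\mathbb E}$ denote expectation under the Gaussian law reweighted by $Z^{2s}$, so that $\tilde{\mathbb E}Z^2=2s+1$. Keep only the outcomes where $Z$ has the sign of $S$, and apply Jensen's inequality in the variable $Z^2$:
$$\psi(S,v)\ge\tfrac12\,\mathbb EZ^{2s}\;\tilde{\mathbb E}\Big(\sqrt v+\frac{|S|}{|Z|}\Big)^{2s}\ge\tfrac12\,\mathbb EZ^{2s}\Big(\sqrt v+\frac{|S|}{\sqrt{2s+1}}\Big)^{2s}.$$
Divide by $\psi(0,m)=m^s\mathbb EZ^{2s}$ and take roots. Finally use $\sqrt{1-W/m}\ge1-W/m$ and $2s+1\le3s$. ∎

**Lemma 2.** *Consider finitely many experts $e$, with weights $\omega_e\ge0$ of sum at most $K$. After $x_i$ is revealed, expert $e$ predicts a vector $h_{e,i}$ with entries in $[-1,1]$, at most one of which is nonzero. Put $S_e=\sum_iy_ih_{e,i}$ and $\Gamma=\sqrt{sm}\,K^{1/(2s)}$. There are bets $w_i$ such that every probability distribution $q$ with $q(e)\le\omega_e$ satisfies*
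$$\mathbb E_{e\sim q}\|S_e\|_{2s}\le\Gamma+\sum_iy_iw_i.$$
*Each $w_i$ is a linear combination of terms*
$$\Big(\prod_{l:\,j_l<i}y_{j_l}\Big)\sum_a\prod_{l=1}^nh_{e,j_l}(a),\qquad2\le n\le2s,\quad j_1,\dots,j_n\le i. \tag{5}$$
*The coefficients do not depend on the examples or the predictions, and their absolute values sum to at most $\Gamma m^s/2$.*

**Proof.** Let $S_{e,i}$ be the partial sum up to round $i$, and set
$$\Pi_{e,i}=\psi(0,m-i)+\sum_a\big[\psi(S_{e,i}(a),m-i)-\psi(0,m-i)\big].$$
Each bracket is nondecreasing in the second argument of $\psi$. Let $a_0$ be the coordinate that moves in round $i$, or any coordinate if none moves. Merge its bracket with the first term and apply Lemma 1(i). Apply monotonicity to the other brackets. This gives
$$\Pi_{e,i}\le\Pi_{e,i-1}+y_ib_{e,i},\qquad b_{e,i}=\sum_a\beta\big(S_{e,i-1}(a),m-i,h_{e,i}(a)\big).$$
We have $\Pi_{e,0}\le(sm)^s$ and $\Pi_{e,m}=\|S_e\|_{2s}^{2s}$. Hence
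$$\Phi:=\sum_e\omega_e\|S_e\|_{2s}^{2s}\le\Gamma^{2s}+\sum_iy_i\sum_e\omega_eb_{e,i}.$$
Put $\lambda=\Gamma^{1-2s}/(2s)$. Jensen's inequality and the tangent to $\Phi^{1/(2s)}$ at $\Gamma^{2s}$ give
$$\mathbb E_q\|S_e\|_{2s}\le\Phi^{1/(2s)}\le\Gamma+\lambda(\Phi-\Gamma^{2s}).$$
So we take $w_i=\lambda\sum_e\omega_eb_{e,i}$.

Expanding $b_{e,i}$ gives terms of the form (5). By Minkowski's inequality, their coefficients sum to at most
$$\psi(i,m-i)\le\big(i+\sqrt{s(m-i)}\big)^{2s}\le(sm^2)^s.$$
Finally, $\lambda K(sm^2)^s=\Gamma m^s/(2s)$. ∎

**Correction trees.** We define a prediction $h_c$ and a set $U_c\subset U$ for each list $c$ of corrections $(x,b)\in[d]\times[Q]$, starting from $U_\emptyset=U$.

- *Binary case.* Take $Q=1$ and $\alpha=0$, and identify a correction with its input $x$. Let $h_c(x)\in\{\pm1\}$ be a label whose restriction of $U_c$ has the larger Littlestone dimension. Put $U_{c,x}=\{u\in U_c:u(x)\ne h_c(x)\}$.
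- *Real-valued case.* Cover $[-1,1]$ by $Q=\lfloor2/\alpha\rfloor+1\le3/\alpha$ consecutive half-open intervals of length $\alpha$. Call an interval *full* at $x$ if restricting $u(x)$ to it leaves $\mathrm{fat}_\alpha(U_c)$ unchanged. If $U_c\ne\emptyset$, two non-adjacent intervals cannot both be full, since they would give a deeper shattered tree. So some $h_c(x)\in[-1,1]$ is within $\alpha$ of every value in $[-1,1]$ that lies in a full interval. Let $U_{c,(x,b)}$ consist of the $u\in U_c$ with $u(x)$ in interval $b$ and $|u(x)-h_c(x)|>\alpha$.

If $U_c$ is empty, $h_c$ is arbitrary. In both cases a correction lowers the dimension of a nonempty set. Thus every nonempty $U_c$ has dimension at most $L-|c|$.

**Experts.** An expert $e$ of depth $k$ specifies $|e|\le k$ distinct rounds $j$, and a label $b_j\in[Q]$ for each. Let $c(e,i)$ be the time-ordered list of pairs $(x_j,b_j)$ over its rounds $j<i$. The expert predicts $h_{e,i}=h_{c(e,i)}(x_i)$.

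Fix the examples, a target $u\in U$ and a rate $p\in(0,1]$. Construct a random expert as follows. Call round $i$ a *mistake* if $|u(x_i)-h_{e,i}|>\alpha$. While fewer than $k$ corrections have been made, each mistake independently triggers, with probability $p$, the correction that keeps $u$ in $U_c$. Let $q$ be the law of this expert. Let $N$ count the mistakes made while fewer than $k$ corrections have been made. Then
$$q(e)\le p^{|e|},\qquad p\,\mathbb EN=\mathbb E|e|\le k. \tag{6}$$
If $k=L$, then $N$ counts all mistakes, since no further correction is possible. If $k\le L$, $\gamma\le1$ and $p\le L/(\gamma m)$, then
$$\sum_ep^{|e|}\le\sum_{l\le k}\frac{(QL/\gamma)^l}{l!}\le e^L(Q/\gamma)^k. \tag{7}$$

**A table for these experts.** For $j\le i$, the list $c(e,j)$ is a prefix of $c=c(e,i)$, and its length is determined by $e$ and $j$. Index rows by pairs $(c,a)$, where $|c|\le k$ and $a$ is a list of at most $s$ pairs $(l,x)$ with $0\le l\le|c|$. Writing $c|l$ for the prefix of length $l$, put
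$$f_{c,a}=\prod_{(l,x)\in a}h_{c|l}(x),\qquad M=ff^\top\in\mathcal M.$$
Split each product in (5) into two halves. It is then an entry of $M$, and the position of this entry does not depend on $U$. So for these scalar experts, the bets of Lemma 2 come from a template of weight $\Gamma m^s/2$, degree $k+2s$, and size at most
$$4(dQ)^k\big((k+1)d\big)^s. \tag{8}$$

## C Proofs of the Bounds for Binary Losses

**Proof of Proposition 1.** Use experts of depth $k=L-1$, rate $p=L/(\gamma m)$ and weights $\omega_e=p^{|e|}$. By (7) we may take $K=e^L\gamma^{1-L}$, which gives the stated $\Gamma$. By (6), $\mathbb EN\le\gamma m$.

For $|c|=L-1$ and $u\in U_c$, put $\Delta_{c,u}=(u-h_c)/2$. For each $x$, the class $U_{c,x}$ has dimension at most zero, so it contains at most one function. Hence the functions $\Delta_{c,u}$, $u\in U_c$, have disjoint supports.

Give each expert a second prediction $h'_{e,i}$, a vector indexed by $U$. Set $h'_{e,i}(u)=\Delta_{c,u}(x_i)$ if $c=c(e,i)$ has length $L-1$ and $u\in U_c$. Otherwise set $h'_{e,i}(u)=0$. This vector has at most one nonzero entry.

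Put $S'_e=\sum_iy_ih'_{e,i}$, and consider the random expert that follows $u$. Once it has made $L-1$ corrections, $u(x_i)=h_{e,i}+2h'_{e,i}(u)$. Before then, $u(x_i)=h_{e,i}$ except on $N$ rounds. Therefore
$$\sum_iy_iu(x_i)\le S_e+2S'_e(u)+2N.$$
Take expectations, and apply Lemma 2 separately to $h$ and $h'$. The resulting bets $w_i$ and $w'_i$ do not depend on $u$, and
$$\sum_iy_iu(x_i)\le3\Gamma+2\gamma m+\sum_iy_i(w_i+2w'_i).$$

The bets $w_i$ use the table of Appendix B. For $w'_i$, a term (5) vanishes unless all its rounds come after the expert's $(L-1)$-th correction. This condition depends only on $e$ and the round indices, so we omit the vanishing terms. All factors in a remaining term share the same list $c$.

For $|c|=L-1$ and a nonempty list $a$ of at most $s$ inputs, define the vector
$$f'_{c,a}=\Big(\mathbf 1[u\in U_c]\prod_{x\in a}\Delta_{c,u}(x)\Big)_{u\in U}.$$
Disjointness of supports gives $\|f'_{c,a}\|_2\le1$. The Gram matrix of these vectors is therefore a table, of size at most $2d^{L+s-1}$. Since $2\le n\le2s$, each remaining sum over coordinates in (5) is an entry of this matrix.

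Take the direct sum of the two tables. By (8) its size is at most $6L^sd^{L+s-1}$. The combined template has weight $\frac32\Gamma m^s$ and degree at most $L+2s$. ∎

**Proof of Theorem 2.** Put $\sigma=s/(2s+L-1)$ and $\gamma=e(s/m)^\sigma$. If $\gamma>1$, the claim follows from the trivial bound $2m$. Assume $\gamma\le1$.

Since $m\ge L$, we have $\gamma m\ge eL(s/L)^\sigma$. This is at least $L$ if $s\ge L$. If $s<L$, then $\sigma\le s/L$, and so $(s/L)^\sigma\ge(s/L)^{s/L}\ge e^{-1/e}$. In both cases $\gamma\ge L/m$, and Proposition 1 applies.

Substituting $\gamma$ gives $\Gamma=e^{1/(2s)}m(s/m)^\sigma\le\gamma m$. The condition on $T$ gives
$$7B\sqrt{Dm/T}\le10.5\sqrt6\,\Gamma\le26\Gamma.$$
By Theorem 1 and $\Gamma\ge1$,
$$\bar R_{T,m}(U)\le6\Gamma+4\gamma m+1+26\Gamma\le37\gamma m\le101\,m(s/m)^\sigma.$$
The last assertion follows from $0\le\frac12-\sigma\le L/(4s)$. ∎

**Proof of Theorem 3.** *The chain.* Let $H=\log(em/L)$ and $J=\lfloor\log_2H\rfloor+1$. Then $2^{J-1}\le H<2^J$ and $1\le H\le m/L$. Set $\gamma_j=2^{-j}$ for $0\le j<J$, and $\gamma_J=L/m$. This sequence is nonincreasing.

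Let $e_0,\dots,e_J$ be independent random experts of depth $L$ that follow $u$, with rates $p_j=L/(\gamma_jm)$. By (6), expert $e_j$ makes at most $\gamma_jm$ mistakes in expectation. With $h_{e_{-1},i}=0$, define
$$\Delta_{j,i}=\tfrac12(h_{e_j,i}-h_{e_{j-1},i}),\qquad S_j=\sum_iy_i\Delta_{j,i},\qquad W_j=\sum_i\Delta_{j,i}^2.$$
Telescoping gives
$$\sum_iy_iu(x_i)\le2L+2\sum_{j=0}^J\mathbb ES_j. \tag{9}$$
For $j\ge1$, a nonzero $\Delta_{j,i}$ requires a mistake by one of the two experts. Hence $\mathbb EW_j\le\delta_jm$ for all $j$, where $\delta_j=\min\{1,2^{2-j}\}$.

Let $\pi_j$ be the distribution on pairs of experts proportional to $p_j^{|e|}p_{j-1}^{|e'|}$. For $j=0$, use single experts. This distribution does not depend on $U$, $u$ or the examples. By (6) and (7), the law of $(e_j,e_{j-1})$ is at most $e^{\Lambda_j}\pi_j$, where $\Lambda_j=2L\log(e/\gamma_j)$. We have $\Lambda_j\le2L(j+1)$ for $j<J$, and $\Lambda_J=2LH$.

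*One level.* Fix $j$ and drop it from the notation. Take $s=\lceil(\Lambda+1)/\delta\rceil$, which is $O(LH^2)$. For each pair of experts let $F=\psi(S,m-W)/\psi(0,m)\ge0$. Apply Lemma 1(i) in every round, with the partial sums of $S$ and $W$. This yields
$$F-1\le\sum_iy_ib_i,\qquad b_i=\frac{\beta\big(\sum_{l<i}y_l\Delta_l,\ m-\sum_{l\le i}\Delta_l^2,\ \Delta_i\big)}{\psi(0,m)}.$$
Jensen's inequality, the density bound and the tangent at 1 give
$$\mathbb E(2F)^{1/(2s)}\le(2e^\Lambda\,\mathbb E_\pi F)^{1/(2s)}\le(2e^\Lambda)^{1/(2s)}\Big(1+\frac{\mathbb E_\pi F-1}{2s}\Big).$$
By the choice of $s$, we have $(2e^\Lambda)^{1/(2s)}\le e^{\delta/2}\le1+\delta$. Lemma 1(ii) therefore gives
$$\mathbb ES\le2\delta\sqrt{3sm}+\sum_iy_iw_i,\qquad w_i=\frac{\sqrt{3sm}\,(2e^\Lambda)^{1/(2s)}}{2s}\,\mathbb E_\pi b_i.$$
Since $s\le2(\Lambda+1)/\delta$, the first term is at most $2\sqrt{6(\Lambda+1)\delta m}$.

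*Summing the levels.* We have
$$\sum_{j=0}^J\sqrt{(\Lambda_j+1)\delta_j}\le2\sqrt{3L}\Big(\sum_{j\ge0}\sqrt{(j+1)2^{-j}}+\sqrt{H2^{-J}}\Big)=O(\sqrt L).$$
Together with (9) and $L\le m$, this gives inequality (1) with $R=O(\sqrt{Lm})$.

*The template.* Each $b_i$ is a polynomial of degree at most $2s$ in the past and current predictions of two experts. Build the table as in Appendix B, but index a row by both current lists and by at most $s$ factors. Each factor specifies one of the two lists, a prefix length and an input. The size is at most $8d^{2L}(2(L+1)d)^s$, and the degree is at most $2L+2s$.

The coefficients of $b_i$ have total absolute value at most $\psi(m,2m)/\psi(0,m)=(2sm)^{O(s)}$. Also $s=O(LH^2)=O(m)$. Taking the direct sum over levels gives $D,B\le(dm)^{O(LH^2)}$ and $r=O(LH^2)$. For a large enough $C$, the hypothesis implies $T\ge B^2Dm$. Theorem 1 now gives both the regret bound and the running time. ∎

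## D Proof of the Lower Bound

**Proof of Theorem 4.** We use the polynomial designs of Nisan & Wigderson (1994). By Bertrand's postulate there is a prime $P\in(d/4m,d/2m]$, and then $P>2m$. Identify $[2m]\times\mathbb F_P$ with a subset of $[d]$.

For each of the $P^L$ polynomials $f$ over $\mathbb F_P$ of degree less than $L$, let $X_f=\{(a,f(a)):a\in[2m]\}$. Define $u_f$ by independent uniform signs on $X_f$, and set $u_f=-1$ elsewhere. The signs are also independent across different $f$. Let $U=\{u_f\}$.

Every outcome satisfies $\mathrm{Ldim}(U)\le L$. To see this, predict $+1$ only on inputs already seen with a positive label. Each mistake reveals a new point of $X_f$. After $L$ mistakes, interpolation determines $f$, and no further mistake is needed.

Each task draws $f$ uniformly, draws its inputs uniformly from $X_f$, and labels them by $u_f$. The best action in $U$ has loss $-1$ in every round, so each round contributes nonnegative regret.

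Since $T\le P^L/2$, the current polynomial has appeared in no earlier task with probability at least $1/2$. Given this, the current input is new within the task with probability at least $1/2$. When both events occur, the label is a uniform sign independent of the past and of the input. The expected regret in that round is then 1. Thus the expected task-averaged regret is at least $m/4$, and some fixed outcome $U$ attains this bound.

The same calculation applies to a test example from a new task, after $T$ training tasks and $m$ examples of the new task. This proves the batch statement. ∎

## E Proofs for Real-Valued Losses and Transfer Risk

**Proof of Theorem 5.** Use the real-valued correction tree, experts of depth $L$, and the rate $p=\min\{1,L/(\alpha m)\}$. By (7), the weights $p^{|e|}$ sum to at most
$$(3e/\alpha^2)^L\le(3/\alpha)^{2L}.$$
So Lemma 2 applies with $\Gamma=\sqrt{sm}\,(3/\alpha)^{L/s}$. Since $s\,9^{L/s}\ge L$ and $m\ge L$, we have $\Gamma\ge L$.

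For the random expert that follows $u$,
$$\sum_iy_iu(x_i)\le S_e+\alpha m+2N,\qquad\mathbb EN\le\max\{L,\alpha m\}.$$
Hence the table of Appendix B covers $U$ with regret $3\Gamma+3\alpha m$. By (8) and the condition on $T$, the last term in Theorem 1 is at most $7\Gamma$. The total is at most $6\Gamma+6\alpha m+1+7\Gamma\le14\Gamma+6\alpha m$. ∎

**Proof of Theorem 6.** Take $\Theta=\{\pm1\}^d$, for which the oracle is trivial. In each task, use the first $m$ inputs $X$ to define the template, and run Algorithm 1 on the last $m$ examples.

The experts are the $K=(2m)^\kappa$ pairs $(I,b)\in[m]^\kappa\times\{0,1\}^\kappa$, each of weight 1. Expert $(I,b)$ predicts with $h_{X_I,b}$. Let $U_X\subset\Theta$ be the set of these functions, and put $\Gamma=\sqrt{sm}\,K^{1/(2s)}$.

Index rows by $(c,b,a)$, where $a$ is a list of at most $s$ inputs. Put $f_{c,b,a}=\prod_{x\in a}h_{c,b}(x)$. The table $ff^\top$ has size at most $(2d)^{\kappa+s}$ and does not depend on $X$. By Lemma 2 it covers every $U_X$ with regret $\Gamma$, under a template of weight $\Gamma m^s/2$. Theorem 1 therefore bounds the task-averaged regret against the classes $U_X$ by $7\Gamma$.

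Choose $t\in[T]$ uniformly. Run the algorithm on the first $t-1$ training tasks and then on the new task, and let $\hat\rho$ be the average of its $m$ distributions on the new task. Tasks are i.i.d., and each example is independent of the distribution played before it, given the task. Consequently
$$\mathbb E\,\mathrm{er}_\mu(\hat\rho)\le\mathbb E\min_{h\in U_X}\mathrm{er}_\mu(h)+7\Gamma/m.$$

It remains to compare $U_X$ with $U$, by the compression argument of Littlestone & Warmuth (1986). Fix $\mu$ and a minimizer $u\in U$ of $\mathrm{er}_\mu$. Some member of $U_X$ agrees with $u$ on $X$. Condition on $X_I$. If $h_{X_I,b}$ disagrees with $u$ on mass greater than $\epsilon$, it agrees with $u$ on all the other inputs of $X$ with probability at most $e^{-\epsilon(m-\kappa)}$. A union bound over $(I,b)$ and integration over $\epsilon$ give
$$\mathbb E\min_{h\in U_X}\mathrm{er}_\mu(h)-\mathrm{er}_\mu(u)\le\frac{2(1+\log K)}{m-\kappa}\le\frac{4(1+\log K)}m\le\frac{4\Gamma^2}{m^2}.$$
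The last step uses $sK^{1/s}\ge1+\log K$. If $\Gamma\le m$, the total excess risk is at most $11\Gamma/m$. If $\Gamma>m$, the same bound holds because risks lie in $[-1,1]$. ∎
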